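# A Short Proof of the Mistake, Manipulation and Margin Guarantees for the Strategic Max-Margin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the strategic max-margin algorithm of Shen, Ho-Nguyen, Giang-Tran and Kılınç-Karzan. Agents have bounded true features, separable with margin $d_*>0$, and pay $c\|x-A\|$ to report $x$ in place of $A$. When the norm and its dual are strictly convex, the algorithm is known to make finitely many mistakes. If moreover $d_*>2/c$, it induces finitely many manipulations and, for i.i.d. agents, converges almost surely to the maximum margin classifier. We give a short proof of these guarantees, including their logarithmic bounds. It rests on one first-order inequality and uses neither a dual optimization problem nor uniform convergence of objective functions. Finiteness follows from a packing argument, for which the dual norm need not be strictly convex.

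## 1 Introduction

A published classification rule changes the data to which it is applied. A loan applicant who falls just short of approval, for instance, may adjust an application without becoming more creditworthy. In *online strategic classification*, such agents arrive one at a time. The learner sees only the reported features, makes a prediction, and is then told the true label.

Shen et al. (2024) proposed the *strategic max-margin* (SMM) algorithm for this problem. For bounded separable data and suitable norm costs, their main result bounds its mistakes. When the margin exceeds the distance an agent is willing to move, the result also bounds manipulations and gives convergence under i.i.d. arrivals. The purpose of this paper is to prove that result more simply. We do not treat their gradient-based and perceptron algorithms.

### 1.1 Literature

Strategic classification was formulated by Hardt et al. (2016), and online versions were studied by Dong et al. (2018) and Chen et al. (2020). The shifted threshold and the proxy data used below come from the strategic perceptron of Ahmadi et al. (2021).

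The closest work is Shen et al. (2024), whose proof is outlined in the talk of Kılınç-Karzan (n.d.). It first constructs *witness points* in the convex hulls of the two classes. It then shows that the proxies stay separable and that every low-margin round contracts the optimal value. Convergence is deduced from uniform convergence of the objective functions. Ho-Nguyen et al. (2025) give a compact version of the contraction argument for non-strategic agents. They obtain the witness points from conic duality and the KKT conditions, extending Bennett and Bredensteiner (2000).

From Shen et al. we keep three ideas: aligning the manipulation direction with the optimal classifier, counting low-margin rounds, and using the density of the late samples. From Ho-Nguyen et al. we take the explicit contraction factor and the short argument that it is less than one.

Our two main tools also have precedents. For $\ell_2$- and $\ell_p$-norms, the inequality in Lemma 1 corresponds to the halfspace with which Li and Long (1999) and Ishibashi et al. (2008) summarize past examples. The packing argument is of the kind used for cutting-plane methods (Kelley, 1960; Mutapcic and Boyd, 2009). Our contribution is to show that these elementary tools suffice for the whole strategic analysis.

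### 1.2 Outline and contributions

Section 2 describes the model, and Section 3 states the algorithm and the theorem. Section 4 contains the proof, which is simpler in the following respects.

- **Separability without witness points** (Section 4.1). One directional derivative shows that the proxies retain margin $d_*$.
- **Finiteness without contraction** (Section 4.2). Equally labeled proxies from low-margin rounds are far apart, so a bounded set holds only finitely many. Strict convexity is needed for the cost norm alone.
- **Logarithmic bounds without a dual problem** (Section 4.3). When both norms are strictly convex, these follow from the inequality of Section 4.1 after a shift of the intercept.
- **Convergence without a limiting objective** (Section 4.4). We pass to the limit in one margin constraint at a time.

### 1.3 Notation

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, and set $\operatorname{sign}(0)=+1$. A norm is *strictly convex* if the midpoint of any two distinct unit vectors has norm less than one. For $y\ne0$, let $v(y)$ maximize $y^\top w$ over $\|w\|\le1$, so that $\|v(y)\|=1$ and $y^\top v(y)=\|y\|_*$. The *margin* of a labeled point $(x,\ell)$ under $(y,b)$ is $\ell(y^\top x+b)$.

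We use one textbook fact from convex analysis (Rockafellar, 1970, Corollary 23.5.3 and Theorem 25.1).

> **(F)** If $\|\cdot\|$ is strictly convex and $y\neq0$, then $v(y)$ is unique and $\|\cdot\|_*$ is differentiable at $y$ with gradient $v(y)$. The same holds with the two norms interchanged.

## 2 Problem Setting

An agent has true features $A\in\mathcal A\subseteq\mathbb R^n$ and a label $\operatorname{label}(A)\in\{\pm1\}$. Both labels occur in $\mathcal A$.

### 2.1 Manipulation and agent responses

**Assumption 1 (Cost).** Reporting $x$ costs $c\|x-A\|$. The learner knows the norm and the constant $c>0$.

For a classifier $(y,b)$ with $\|y\|_*=1$, the learner publishes the rule $x\mapsto\operatorname{sign}(y^\top x+b-2/c)$. The agent maximizes the predicted label minus the cost, and manipulates when indifferent.

Write $q=y^\top A+b$. If $q<2/c$, the cheapest accepted report costs $2-cq$, while acceptance gains $2$. The response is therefore

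$$
r=\begin{cases}A+(2/c-q)\,v(y),&\text{if }0\le q<2/c,\\ A,&\text{otherwise.}\end{cases}
$$

In particular, the prediction is $+1$ exactly when $q\ge0$.

### 2.2 Margins

**Assumption 2 (Margin and boundedness).** The set $\mathcal A$ is bounded, and

$$
d_*:=\max_{\|y\|_*=1,\ b\in\mathbb R}\ \inf_{A\in\mathcal A}\ \operatorname{label}(A)\,(y^\top A+b)
$$

is positive and attained at $(y_*,b_*)$, normalized so that $\|y_*\|_*=1$.

The next assumption is used only for convergence.

**Assumption 3 (Random arrivals).** The agents are i.i.d. from a distribution with support $\mathcal A$.

### 2.3 Proxy data

Once the label $\ell$ is revealed, the learner computes the *proxy*

$$
s=\begin{cases}r-(2/c)\,v(y),&\text{if }\ell=-1\text{ and }y^\top r+b=2/c,\\ r,&\text{otherwise.}\end{cases}
$$

Let $m=\ell(y^\top s+b)$ be its margin. Substituting the response gives the following cases.

| $\ell$ | Score | Mistake | Manipulation | $s$ | $m$ |
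|---|---|---|---|---|---|
| $+1$ | $q<0$ | yes | no | $A$ | $q$ |
| $+1$ | $0\le q<2/c$ | no | yes | $A+(2/c-q)v(y)$ | $2/c$ |
| $+1$ | $q\ge2/c$ | no | no | $A$ | $q$ |
| $-1$ | $q<0$ | no | no | $A$ | $-q$ |
| $-1$ | $0\le q\le2/c$ | yes | iff $q<2/c$ | $A-q\,v(y)$ | $0$ |
| $-1$ | $q>2/c$ | yes | no | $A$ | $-q$ |

Strategic behavior enters the proof only through three consequences of this table.

- **(P1)** We have $s=A+\alpha\ell\,v(y)$ for some $\alpha\in[0,2/c]$.
- **(P2)** A mistake, or a manipulation by a negative agent, implies $m\le0$.
- **(P3)** If $m>2/c$, then $r=s=A$.

## 3 The Algorithm and Its Guarantees

**Algorithm 1 (SMM; Shen et al., 2024).**

*Initialization.* Publish constant rules, under which no agent manipulates, until both labels have appeared. Let $S_1$ be the set of labeled points observed.

*For $t=1,2,\dots$:*

1. Define $h_t(y,b):=\min_{(x,\ell)\in S_t}\ell(y^\top x+b)$. Choose a maximizer $(y_t,b_t)$ of $h_t$ over $\|y\|_*\le1$, $b\in\mathbb R$, and let $d_t$ be the optimal value.
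2. Publish the rule for $(y_t,b_t)$ and classify the response of the next agent $A_t$.
3. Receive the label $\ell_t$, compute the proxy $s_t$, and set $S_{t+1}=S_t\cup\{(s_t,\ell_t)\}$.

A maximizer exists because $S_t$ is finite and contains both labels. Proposition 1 will show that $\|y_t\|_*=1$, as Section 2 requires. The initialization makes at most two mistakes if it keeps predicting the first label it sees.

Among the rounds $t\ge1$, let $\mathcal M$ be those with a mistake. Let $\mathcal N^+$ and $\mathcal N^-$ be those in which a positive or a negative agent, respectively, manipulates.

Let $D$ be any finite upper bound on the distance between two stored points with the same label. By (P1), the larger of the two class diameters plus $4/c$ is such a bound. So is $2\widetilde D$, if $\widetilde D$ bounds the norms of the stored points. For $0\le a<d_*$, define

$$
\kappa(a,d_*,D):=\max_{u,y,z}\left\{\min_{\beta\in[0,1]}\|u-\beta z\|\ :\ 
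\begin{array}{l}\|u\|=\|y\|_*=y^\top u=1,\\[2pt] \|z\|\le\dfrac{D}{2d_*},\quad y^\top z\ge\dfrac{d_*-a}{2d_*}\end{array}\right\}. \tag{1}
$$

The talk of Kılınç-Karzan (n.d.) describes the contraction factor as a number in $(0,1)$ determined by the geometry, the margin and the size of the data. Formula (1) is the explicit factor of Ho-Nguyen et al. (2025, equations (5) and (6)).

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\|\cdot\|$ is strictly convex.*

*(i) For every sequence of agents, Algorithm 1 satisfies*

$$
|\mathcal M|\le B(0),\qquad|\mathcal N^-|\le B(0),\qquad\text{and, if }d_*>2/c,\quad|\mathcal N^+|\le B(2/c), \tag{2}
$$

*where $B(a)=2\left(1+\frac{2D}{d_*-a}\right)^n$.*

*(ii) If $\|\cdot\|_*$ is also strictly convex, then (2) holds as well with $B(a)=0$ when $D<d_*-a$, and otherwise with*

$$
B(a)=\frac{\log(d_1/d_*)}{\log\big(1/\kappa(a,d_*,D)\big)},\qquad\text{where }0<\kappa(a,d_*,D)<1.
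$$

*(iii) If $\|\cdot\|_*$ is also strictly convex, Assumption 3 holds and $d_*>2/c$, then $(y_t,b_t)\to(y_*,b_*)$ almost surely.*

Parts (ii) and (iii) are the guarantees of Shen et al. Part (i) gives finiteness under a weaker hypothesis, with a bound that depends on the dimension.

## 4 Proof of the Guarantees

Throughout this section, Assumptions 1 and 2 hold and $\|\cdot\|$ is strictly convex.

### 4.1 Separability of the proxy data

The concave function $h_t$ lies below $d_t\|y\|_*$ and touches it at $(y_t,b_t)$. It must therefore lie below the tangent plane at that point.

**Lemma 1 (Tangent inequality).** *If $d_t>0$, then $\|y_t\|_*=1$ and*

$$
h_t(y,b)\le d_t\,y^\top v(y_t)\qquad\text{for all }(y,b)\in\mathbb R^n\times\mathbb R. \tag{3}
$$

*Proof of Lemma 1.* We have $h_t(y,b)\le d_t\|y\|_*$ for all $(y,b)$. This follows by scaling when $y\ne0$, and from $h_t(0,b)=-|b|$ otherwise. Taking $(y,b)=(y_t,b_t)$ gives $\|y_t\|_*=1$.

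A minimum of linear functions is superadditive and positively homogeneous. Hence, for $\varepsilon>0$,

$$
d_t+\varepsilon h_t(y,b)\le h_t(y_t+\varepsilon y,\ b_t+\varepsilon b)\le d_t\|y_t+\varepsilon y\|_*=d_t+\varepsilon d_t\,y^\top v(y_t)+o(\varepsilon),
$$

where the last step is (F). Subtract $d_t$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. ∎

**Proposition 1.** *For every $t$, we have $d_t\ge h_t(y_*,b_*)\ge d_*$ and $\|y_t\|_*=1$.*

*Proof of Proposition 1.* Since $S_1$ consists of true features, $h_1(y_*,b_*)\ge d_*$. Suppose that $h_t(y_*,b_*)\ge d_*$. Then $d_t\ge h_t(y_*,b_*)>0$, so Lemma 1 gives $\|y_t\|_*=1$ and $y_*^\top v(y_t)\ge d_*/d_t>0$. By (P1), for some $\alpha\ge0$,

$$
\ell_t(y_*^\top s_t+b_*)=\ell_t(y_*^\top A_t+b_*)+\alpha\,y_*^\top v(y_t)\ge d_*.
$$

Thus $h_{t+1}(y_*,b_*)\ge d_*$, which completes the induction. ∎

### 4.2 Finite mistake and manipulation bounds

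Define the set of *low-margin rounds*

$$
\mathcal L(a):=\{t\ge1:\ \ell_t(y_t^\top s_t+b_t)\le a\}.
$$

By (P2) and (P3), we have $\mathcal M\cup\mathcal N^-\subseteq\mathcal L(0)$ and $\mathcal N^+\subseteq\mathcal L(2/c)$. To prove (2), it therefore suffices to show that $|\mathcal L(a)|\le B(a)$ for $0\le a<d_*$.

Let $t\in\mathcal L(a)$ and $(x,\ell_t)\in S_t$. Under $(y_t,b_t)$, the point $x$ has margin at least $d_t$, while $s_t$ has margin at most $a$. Subtracting gives

$$
\|x-s_t\|\ \ge\ \ell_t\,y_t^\top(x-s_t)\ \ge\ d_t-a\ \ge\ d_*-a. \tag{4}
$$

*Proof of Theorem 1(i).* Put $\theta=d_*-a$ and fix a label. By (4), the proxies from distinct rounds of $\mathcal L(a)$ with that label are at least $\theta$ apart. The open balls of radius $\theta/2$ around them are disjoint and lie in one ball of radius $D+\theta/2$. Comparing volumes, there are at most $(1+2D/\theta)^n$ such rounds. Summing over the two labels gives the bound. ∎

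### 4.3 Logarithmic bounds

*Proof of Theorem 1(ii).* If $D<d_*-a$, then $\mathcal L(a)$ is empty by (4). Assume that $D\ge d_*-a$, and write $\kappa=\kappa(a,d_*,D)$.

The choice $z=\frac{d_*-a}{2d_*}u$ is feasible in (1), so $\kappa\ge1/2$. At any feasible triple, (F) shows that $\|\cdot\|$ has gradient $y$ at $u$. Thus $\beta\mapsto\|u-\beta z\|$ starts at $1$ with slope $-y^\top z<0$, and the objective of (1) is less than $1$. The objective is continuous and the feasible set is compact, so $\kappa<1$.

Now fix $t\in\mathcal L(a)$. Among the points of $S_t$ with label $\ell_t$, let $x$ have the smallest margin under $(y_{t+1},b_{t+1})$, and call that margin $\mu$. For $\beta\in[0,1]$, put

$$
z=\frac{\ell_t(x-s_t)}{2d_t},\qquad e=\beta\,d_t\,y_{t+1}^\top z.
$$

Both $x$ and $s_t$ are stored in $S_{t+1}$, so their margins $\mu$ and $\mu-2d_t\,y_{t+1}^\top z$ are at least $d_{t+1}$. So is the convex combination $\mu-2e$.

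Under $(y_{t+1},b_{t+1})$, the points of $S_t$ with label $\ell_t$ therefore have margin at least $d_{t+1}+2e$. Those with the other label have margin at least $d_{t+1}$. Shifting the intercept by $-\ell_te$ makes both lower bounds equal to $d_{t+1}+e$, so (3) gives

$$
d_{t+1}+e\le h_t(y_{t+1},\ b_{t+1}-\ell_te)\le d_t\,y_{t+1}^\top v(y_t).
$$

Consequently, for every $\beta\in[0,1]$,

$$
d_{t+1}\le d_t\,y_{t+1}^\top\big(v(y_t)-\beta z\big)\le d_t\,\|v(y_t)-\beta z\|.
$$

The triple $(v(y_t),y_t,z)$ is feasible in (1). Indeed, $d_t\ge d_*$ and (4) give $\|z\|\le\frac{D}{2d_*}$ and $y_t^\top z\ge\frac{d_t-a}{2d_t}\ge\frac{d_*-a}{2d_*}$. Hence $d_{t+1}\le\kappa d_t$.

The sets $S_t$ grow, so $d_t$ never increases. If $\mathcal L(a)$ contains $k$ rounds, Proposition 1 therefore gives $d_*\le\kappa^kd_1$. Taking logarithms proves the bound. ∎

**Remark 1 (Euclidean costs).** For the $\ell_2$-norm, $y=u$ in (1). Put $\delta=\frac{d_*-a}{2d_*}$, $\eta=\frac{D}{2d_*}$ and $\beta=\min\{1,\delta/\eta^2\}$. Then $\|u-\beta z\|_2^2\le1-2\beta\delta+\beta^2\eta^2\le1-\beta\delta$. For $D\ge d_*-a$, this gives the dimension-free estimate

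$$
\kappa(a,d_*,D)^2\le\max\left\{\frac{d_*+a}{2d_*},\ 1-\frac{(d_*-a)^2}{D^2}\right\}.
$$

### 4.4 Convergence to the maximum margin classifier

This part does not depend on Section 4.3.

*Proof of Theorem 1(iii).* Every open ball with rational center and radius that meets $\mathcal A$ has positive probability. Almost surely, the agents visit each of these countably many balls infinitely often. Fix such an outcome, so that every tail of the agent sequence is dense in $\mathcal A$. Oppositely labeled points of $\mathcal A$ are at least $2d_*$ apart, so the label is locally constant on $\mathcal A$. In particular, both labels appear and the initialization ends.

By Section 4.2, $\mathcal L(2/c)$ is finite. By (P3), there is then a time $T$ such that $s_t=A_t$ for all $t\ge T$.

The sequence $(y_t,b_t)$ is bounded, because $\|y_t\|_*=1$ and $-y_t^\top x^+<b_t<-y_t^\top x^-$ for fixed points $(x^+,+1),(x^-,-1)\in S_1$. Let $(\bar y,\bar b)$ be any limit point, so that $\|\bar y\|_*=1$. For each $t\ge T$, the point $A_t$ has margin at least $d_*$ under all later classifiers, and hence under $(\bar y,\bar b)$. By density and local constancy of the label, the same holds for every point of $\mathcal A$.

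The average of $(\bar y,\bar b)$ and $(y_*,b_*)$ thus also has margin at least $d_*$ throughout $\mathcal A$. Its normal vector is nonzero because both labels occur. If $\bar y\ne y_*$, this vector has dual norm less than one, and rescaling contradicts the maximality of $d_*$. So $\bar y=y_*$.

At each point of $\mathcal A$, the margins under the two classifiers now differ by exactly $|\bar b-b_*|$. Their average is therefore at least $d_*+|\bar b-b_*|/2$, which forces $\bar b=b_*$. The bounded sequence $(y_t,b_t)$ has $(y_*,b_*)$ as its only limit point, and so converges to it. ∎

## References

- S. Ahmadi, H. Beyhaghi, A. Blum and K. Naggita (2021). The strategic perceptron. *ACM Conference on Economics and Computation*, 6–25.
- K. P. Bennett and E. J. Bredensteiner (2000). Duality and geometry in SVM classifiers. *International Conference on Machine Learning*.
- Y. Chen, Y. Liu and C. Podimata (2020). Learning strategy-aware linear classifiers. *Advances in Neural Information Processing Systems* 33, 15265–15276.
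- J. Dong, A. Roth, Z. Schutzman, B. Waggoner and Z. S. Wu (2018). Strategic classification from revealed preferences. *ACM Conference on Economics and Computation*, 55–70.
- M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters (2016). Strategic classification. *Innovations in Theoretical Computer Science*, 111–122.
- N. Ho-Nguyen, F. Kılınç-Karzan, E. Nguyen and L. Shen (2025). Efficient online large-margin classification via dual certificates. arXiv:2509.19670.
- K. Ishibashi, K. Hatano and M. Takeda (2008). Online learning of approximate maximum $p$-norm margin classifiers with bias. *Conference on Learning Theory*.
- J. E. Kelley, Jr. (1960). The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics* 8(4), 703–712.
- F. Kılınç-Karzan (n.d.). Mistake, manipulation and margin guarantees in online strategic classification. Slides, UPenn Optimization Seminar.
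- Y. Li and P. M. Long (1999). The relaxed online maximum margin algorithm. *Advances in Neural Information Processing Systems* 12.
- A. Mutapcic and S. Boyd (2009). Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods & Software* 24(3), 381–406.
- R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.
- L. Shen, N. Ho-Nguyen, K.-H. Giang-Tran and F. Kılınç-Karzan (2024). Mistake, manipulation and margin guarantees in online strategic classification. arXiv:2403.18176.
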